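\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Maximum principle and a Goh-type optimality condition for relaxed mean-field control problems with degenerate controlled diffusion}
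\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxed controls of mean-field stochastic differential equations in $\R^n$, driven by orthogonal martingale measures. The action space is compact, the data are bounded with two bounded continuous derivatives, and the law enters through finitely many smooth moments or through a rapidly decreasing sequence of them. We prove that a control which is optimal in the weak formulation satisfies, besides the relaxed maximum principle, a pointwise identity of Goh type. Switching between the actions that the control mixes changes both the velocity of the moments and the mean-field gradient of the Hamiltonian. At almost every time, these pairs of changes lie in one deterministic isotropic subspace. The diffusion coefficient may depend on the state, the moments and the control, and it may degenerate arbitrarily. No regularity of the control is assumed. The proof rests on a new chattering lemma.
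\end{abstract}

\textbf{Key words}: Mean-field stochastic differential equation; relaxed control; martingale measure; stochastic maximum principle; Goh condition; chattering lemma.

\textbf{MSC 2020 subject classifications}: 93E20, 49K45, 60H30.

\section{Introduction}

This paper concerns necessary conditions for the optimal control of mean-field stochastic differential equations (MFSDE), when the action space is not convex and the control acts on both the drift and the diffusion. For strict controls, Peng's maximum principle \cite{Peng} was extended to MFSDEs in \cite{BDL,BLM}, and recently to common noise in \cite{SS}. Since an optimal strict control need not exist, Bahlali, Mezerdi and Mezerdi \cite{BMM} considered the relaxed problem, for a scalar state which interacts through its expectation. They proved that this problem has a solution, and their main result is a relaxed maximum principle with two adjoint processes. Further relaxed principles are given in \cite{MM} and, with partial observation and regime switching, in \cite{AMM}. In another direction, H\"ofer and Soner \cite{HS} show that minimizers are equilibria of a mean-field game, when the dynamics do not depend on the law or satisfy an invertibility condition.

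A maximum principle says that each action charged by an optimal relaxed control is a maximizer of a Hamiltonian. It does not say which maximizers can be mixed. In deterministic control, information of this kind comes from Goh's condition \cite{Goh,FT}. The closest stochastic results that we know in the literature are inequalities for singular strict controls. Zhang and Zhang \cite{ZZ} allow a controlled diffusion, without mean-field terms and under Malliavin regularity assumptions. Guo and Xiong \cite{GX} treat MFSDEs whose diffusion is not controlled.

Our objective is to strengthen the relaxed maximum principle by an identity which links different realizations of the state. Consider the scalar model under exactly the assumptions of \cite{BMM}. Let $b$ be the drift and let $H_y$ be the derivative of the Hamiltonian with respect to the expectation. We show that for almost every $t$ there is a \emph{deterministic} pair $(\alpha_t,\beta_t)\ne(0,0)$ such that, almost surely,
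\[
a\longmapsto \alpha_t\,b(t,a)+\beta_t\,H_y(t,a)\quad\text{is constant $\mu_t$-almost everywhere,}
\]
where $\mu$ is the optimal relaxed control. Theorem \ref{main} gives the corresponding statement in every dimension, for a compact action space, bounded $C^2$ data and interaction through smooth moments. It requires no ellipticity, no convexity, no differentiability in time and no regularity of $\mu$. It excludes controls which satisfy the maximum principle, and it yields a criterion for optimal relaxed controls to be strict. The theorem also contains the maximum principle itself, in pointwise form. We claim no novelty for that part. We prove it because the averaging in the adjoint equations of \cite{BMM} needs a correction (Remark \ref{correction}).

As in Goh's argument, we let the weights of the relaxed control oscillate with a small period $\delta$, and we look for a gain of order $\delta$. The difficulty is that the covariance then oscillates too, so that the state driven by the same noise moves by an amount of order one. We therefore compare marginal laws instead of paths. We smooth the joint law of the state and the adjoint process at a scale $o(\sqrt\delta)$. We then build a process which has exactly the smoothed marginals and which follows a random oscillating schedule. Finally, an entropy argument makes the schedule deterministic while keeping the mean field under control. The ingredients taken from elsewhere are the one-step Euler approximation of Fournier and Printems \cite{FP}, Markovian projection \cite{Gy,Tr} and Marton's transportation inequality \cite{Ma}.

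\section{Assumptions and preliminaries}

Let $\A$ be a compact metric space, and let $\Y$ be $\R^k$ or $\ell^2$. A strict control is a predictable $\A$-valued process $u$. Its state takes values in $\R^n$ and solves
\[
dX_t=b(t,X_t,y_t,u_t)\,dt+\sigma(t,X_t,y_t,u_t)\,dW_t,\qquad X_0=x_0,\qquad y_t=E\,\phi(X_t)\in\Y,
\]
where $W$ is a $d$-dimensional Brownian motion. Its cost is $E[\int_0^Th(t,X_t,y_t,u_t)\,dt+g(X_T,y_T)]$. The following assumptions hold throughout.

\medskip
$\mathbf{(H_1)}$ The functions $b,\sigma,h,g$ are bounded and continuous.

$\mathbf{(H_2)}$ They are twice differentiable in $(x,y)$. Their first and second derivatives are bounded, and continuous in $(x,y,a)$.

$\mathbf{(H_3)}$ The components $\phi_l$ of $\phi$ are of class $C^3$, and
\[
\sum_lc_l^{1/4}<\infty,\qquad\text{where } c_l=|\phi_l(0)|+\sum_{i=1}^3\|D^i\phi_l\|_\infty .
\]

We may suppose that all $c_l$ are positive. The setting of \cite{BMM} is $n=d=k=1$ and $\phi(x)=x$. Assumption $\mathbf{(H_3)}$ also allows all trigonometric monomials with rapidly decreasing weights. In that case $y_t$ determines the law of $X_t$ on the torus.

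We write $A:B=\operatorname{tr}(A^\top B)$, and $C$ denotes a constant which may change from line to line. Let $\nu_t(de)$ be a predictable probability kernel on a Polish space. A \emph{martingale measure with intensity $\nu$} is a vector $M=(M^i)$ of continuous orthogonal martingale measures such that $\langle M^i(B),M^j(B')\rangle_t=1_{\{i=j\}}\int_0^t\nu_s(B\cap B')\,ds$. We use three known results.

\medskip
\noindent\textbf{Representation} (\cite{EM}, Theorem III-10). Let $Y$ be a continuous square integrable vector martingale with $Y_0=0$ and bracket $\int_0^t\int\Sigma\Sigma^\top\nu_s(de)\,ds$, where $\Sigma$ is predictable. On an extension of the space, $Y=\int\!\!\int\Sigma\,dM$ for a martingale measure $M$ with intensity $\nu$.

\medskip
\noindent\textbf{Superposition} (\cite{Tr}, Theorem 2.5). Let $\mathcal G_t=\mathsf b_t\cdot\nabla+\frac12\mathsf a_t:D^2$ have Borel coefficients, with $\mathsf a\ge0$. Let $(\nu_t)$ be a weakly continuous curve of probability measures on a Euclidean space, defined on a compact time interval. Suppose that $\partial_t\nu_t=\mathcal G_t^*\nu_t$ in the sense of distributions and that $\int\!\!\int(|\mathsf a|+|\mathsf b|)\,d\nu_t\,dt<\infty$. Then the martingale problem for $\mathcal G$ has a continuous solution with marginals $\nu_t$.

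\medskip
\noindent\textbf{Transportation inequality} (\cite{Ma}). Suppose that a probability measure on $\{-1,1\}^K$ has relative entropy $D$ with respect to the uniform measure. Then the two measures have a coupling under which the expected number of different coordinates is at most $\sqrt{KD}$.

\section{The relaxed control problem}

\subsection{The relaxed state equation}

\begin{definition}
A relaxed control consists of a filtered probability space $(\Omega,\mathcal F,\mathcal F_t,\mathbb P)$ satisfying the usual conditions, a predictable probability kernel $\mu_t(da)$ on $\A$, and a $d$-dimensional martingale measure $M$ with intensity $\mu$. Its state is the unique solution of
\begin{equation}\label{state}
dX_t=\int_\A b(t,X_t,y_t,a)\,\mu_t(da)\,dt+\int_\A\sigma(t,X_t,y_t,a)\,M(da,dt),\qquad X_0=x_0,
\end{equation}
with $y_t=E\phi(X_t)$. Its cost is
\[
J(\mu)=E\Big[\int_0^T\!\!\int_\A h(t,X_t,y_t,a)\,\mu_t(da)\,dt+g(X_T,y_T)\Big].
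\]
It is optimal if it minimizes $J$ among all relaxed controls, on all such spaces.
\end{definition}

For the existence of an optimal relaxed control and the equality of the strict and relaxed values, see \cite{BMM,La}.

For a function $\Phi(t,\omega,a)$ we put $\ov\Phi(t)=\int_\A\Phi(t,a)\,\mu_t(da)$. We denote by $\mathbb L^2$ the space of predictable $\Phi$ with $\|\Phi\|^2=E\int_0^T\ov{|\Phi|^2}\,dt<\infty$. A c\`adl\`ag process is replaced by its left limits whenever predictability is needed.

\subsection{Smoothing of the marginal laws}

In the rest of this section we fix a relaxed control, not necessarily optimal, and a semimartingale in $\R^m$ of the form
\begin{equation}\label{Z}
Z_t=Z_0+\int_0^t\ov\beta(s)\,ds+\int_0^t\!\!\int_\A\Sigma(s,a)\,M(da,ds)+N_t .
\end{equation}
Here $Z_0\in L^2$ and $\beta,\Sigma\in\mathbb L^2$. The process $N$ is a c\`adl\`ag square integrable martingale orthogonal to $M$, with $N_0=0$. In Section 4, $Z$ will be the pair formed by the state and the first adjoint process.

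Let $G$ be an independent standard Gaussian vector, and let $k_\rho$ be the density of $\rho G$. Then $Z_t+\rho G$ has the positive density $f_t(z)=Ek_\rho(z-Z_t)$. For a bounded predictable $v(t,a)$, set
\[
R^v_t(z)=E\Big[-\ov{v\beta}(t)\cdot\nabla k_\rho(z-Z_t)+\tfrac12\,\ov{v\Sigma\Sigma^\top}(t):D^2k_\rho(z-Z_t)\Big].
\]
This is the error in the forward equation of $f_t$ caused by changing $\mu$ into $(1+v)\mu$. Its $L^1$ norm is clearly $O(\rho^{-2})$. The next lemma improves this bound without any ellipticity.

\begin{lemma}\label{flat}
For every bounded predictable $v$, we have $\displaystyle\lim_{\rho\to0}\rho^2\int_0^T\|R^v_t\|_{L^1}\,dt=0$.
\end{lemma}

\begin{proof}
Put $\varphi_t=k_\rho*\operatorname{sign}R^v_t$ and $A=\ov{v\Sigma\Sigma^\top}$. Then $|D^i\varphi_t|\le C\rho^{-i}$ for $0\le i\le3$, and
\[
\|R^v_t\|_{L^1}=E\big[\ov{v\beta}(t)\cdot\nabla\varphi_t(Z_t)+\tfrac12A_t:D^2\varphi_t(Z_t)\big].
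\]
The first term contributes $O(\rho)$ to the quantity in the lemma.

On an extension of the space, the martingale part of $Z$ is the sum of three martingales. The first is $\int S\,dB$, where $B$ is an $m$-dimensional Brownian motion and $S$ is symmetric and nonnegative. The second is continuous and its bracket is singular with respect to $dt$. The third is purely discontinuous. Since $N$ is orthogonal to $M$, we have $S^2\ge\ov{\Sigma\Sigma^\top}$. Hence $A=SOS$ for a bounded predictable matrix $O$. Put
\[
\Delta_\epsilon(t)=Z_t-Z_{t-\epsilon}-S_{t-\epsilon}(B_t-B_{t-\epsilon}),\qquad \epsilon\le t\le T.
\]

We claim that $\epsilon^{-1/2}\Delta_\epsilon\to0$ in $dt\otimes\mathbb P$-measure. The increments of a process of integrable variation are $O(\epsilon)$ in $L^1(dt\otimes\mathbb P)$, which takes care of the drift. The term $\int_{t-\epsilon}^t(S_s-S_{t-\epsilon})\,dB_s$ is $o(\sqrt\epsilon)$ in $L^2(dt\otimes\mathbb P)$, by continuity of translations. The bracket of the second martingale has increments $o(\epsilon)$ almost everywhere, so Lenglart's inequality applies to it. The third martingale is the sum of a martingale of integrable variation and a martingale $Y$ with $E|Y_T|^2$ arbitrarily small, and $\int_\epsilon^TE|Y_t-Y_{t-\epsilon}|^2dt\le\epsilon E|Y_T|^2$. This proves the claim.

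Fix $L$ and take $\epsilon=L\rho^2$. We have
\[
\rho^2\big|D^2\varphi_t(Z_t)-D^2\varphi_t(Z_t-\Delta_\epsilon(t))\big|\le C\min(1,|\Delta_\epsilon(t)|/\rho).
\]
Since $A\in L^1(dt\otimes\mathbb P)$, dominated convergence and continuity of translations give
\[
\rho^2E\int_0^TA_t:D^2\varphi_t(Z_t)\,dt=\rho^2E\int_\epsilon^TA_{t-\epsilon}:D^2\varphi_t\big(Z_{t-\epsilon}+S_{t-\epsilon}(B_t-B_{t-\epsilon})\big)\,dt+o(1).
\]
Condition on $\mathcal F_{t-\epsilon}$. The function $w\mapsto\varphi_t(Z_{t-\epsilon}+S_{t-\epsilon}w)$ is bounded by $1$, and its Hessian is $S_{t-\epsilon}D^2\varphi_tS_{t-\epsilon}$. Two Gaussian integrations by parts bound the conditional mean of this Hessian by $C/\epsilon$. The upper limit in the lemma is therefore at most $C/L$, and $L$ is arbitrary.
\end{proof}

\subsection{Approximation by oscillating controls}

Let $v_1,v_2$ be predictable and satisfy
\begin{equation}\label{v}
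|v_i|\le\tfrac12,\qquad E[\,\ov{v_i}(t)\mid Z_t\,]=0\quad\text{for a.e. }t.
\end{equation}
Let $\Phi_1,\Phi_2,\dots$ be real elements of $\mathbb L^2$. Let $K$ be a power of $2$, and put $\delta=T/K$, $t_j=j\delta$ and $I_j=[t_j,t_{j+1})$. Define
\[
\theta_1(t)=\cos(2\pi t/\delta),\qquad\theta_2(t)=\sin(2\pi t/\delta),\qquad V=\theta_1v_1+\theta_2v_2 .
\]

We attach to each action the \emph{label}
\[
e(t,a)=\big(a,Z_{t-},\beta,\Sigma,v_1,v_2,\Phi_1,\Phi_2,\dots\big)(t,a)\in\mathbb E:=\A\times\R^{\mathbb N},
\]
and we also use $\beta,\Sigma,v_i,\Phi_l$ for the coordinate functions on $\mathbb E$. Under $\mathbb P(d\omega)\mu_t(da)$, with $G$ independent, let $\Pi_t$ be the law of $(Z_t+\rho G,e(t,a))$. Disintegrate it as
\[
\Pi_t(dz,de)=f_t(z)\,dz\,\pi_t(z,de).
\]
By \eqref{v}, $\int V\,\pi_t(z,de)=0$. Thus $(1+rV)\pi_t(z,de)$ is a probability kernel for every $r\in[-1,1]$.

\begin{lemma}\label{model}
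For all $\delta$ and $\rho>0$ there is a filtered space, with expectation $\hE$, which carries a $[-1,1]$-valued process $r$ and a semimartingale
\begin{equation}\label{hZ}
\hZ_t=\hZ_0+\int_0^t\!\!\int_{\mathbb E}\beta\,\hmu_s(de)\,ds+\int_0^t\!\!\int_{\mathbb E}\Sigma\,\hM(de,ds)+\hN_t,\qquad \hmu_t=(1+r_tV)\,\pi_t(\hZ_t,\cdot).
\end{equation}
Here $\hM$ is a martingale measure with intensity $\hmu$. The martingale $\hN$ is orthogonal to $\hM$, and $\hE|\hN^i_T|^2=E|N^i_T|^2$ for each coordinate $i$. Moreover:

i) For every $t$, $\hZ_t$ has the law of $Z_t+\rho G$. For a.e.\ $t$ and all Borel $F\ge0$,
\begin{equation}\label{occ}
\hE\int F(\hZ_t,e)\,\hmu_t(de)=\int F\,d\Pi_t .
\end{equation}

ii) There are independent variables $\varsigma_j,U_j$, $0\le j<K$, measurable at time $0$, with $\varsigma_j$ uniform on $\{-1,1\}$ and $U_j$ uniform on $[0,1]$. Each $U_j$ is independent of $(\varsigma,(\hZ_t)_{t\le t_j})$, and
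\begin{equation}\label{phase}
\sum_j\hE\int_{I_j}|r_t-\varsigma_jU_j|\,dt\le\delta\int_0^T\|R^V_t\|_{L^1}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: the forward equation.} Put $\mathcal L_e=\beta\cdot\nabla_z+\frac12\Sigma\Sigma^\top:D^2_z$. For a test function $\varphi(z)$, It\^o's formula gives
\begin{equation}\label{fp}
\int\varphi\,(f_t-f_0)\,dz=\int_0^t\!\!\int\mathcal L_e\varphi(z)\,\Pi_s(dz,de)\,ds+\int_{(0,t]}\int\Gamma_s(z):D^2\varphi(z)\,dz\,\kappa(ds).
\end{equation}
The last term stands for
\[
E\Big[\frac12\int_0^tD^2\varphi(Z_s+\rho G):d\langle N^c\rangle_s+\sum_{s\le t}\int_0^1(1-u)\,D^2\varphi(Z_{s-}+u\Delta N_s+\rho G):\Delta N_s\Delta N_s^\top\,du\Big].
\]
This is the integral of $D^2\varphi$ against a finite measure with values in nonnegative matrices. That measure is a convolution with $k_\rho$ in $z$. It therefore has the form $\Gamma_s(z)\,dz\,\kappa(ds)$ with $\kappa$ finite. The total mass of its $i$-th diagonal entry is $\frac12E|N_T^i|^2$.

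On functions of $(z,r)$ define
\[
\mathcal G_t\varphi=\int\mathcal L_e\varphi\,(1+rV)\,\pi_t(z,de)+\frac{r^2-1}{2}\,\frac{R^V_t(z)}{f_t(z)}\,\partial_r\varphi .
\]
Integration by parts gives
\[
\int V\mathcal L_e\varphi\,d\Pi_t=\int\varphi\,R^V_t\,dz,\qquad\int_{-1}^1\frac{r^2-1}2\,\partial_r\varphi\,dr=-\int_{-1}^1r\varphi\,dr .
\]
Let $\nu_t=f_t(z)\,dz\otimes\frac12\,1_{[-1,1]}(r)\,dr$. The two terms of $\mathcal G_t\varphi$ which involve $V$ cancel after integration against $\nu_t$. By \eqref{fp}, $\nu_t$ therefore solves the forward equation of $\mathcal G_t\,dt$, with the additional term given by $\Gamma$ and $\kappa$.

\textbf{Step 2: a deterministic change of clock.} Let $\mathsf s(t)=t+\kappa((0,t])$, and let $\mathsf t(s)$ be its continuous generalized inverse. The images of $\dot{\mathsf t}\,ds$ and $(1-\dot{\mathsf t})\,ds$ under $\mathsf t$ are $dt$ and $\kappa$. Put $\tilde f_{\mathsf s(t)}=f_t$, and interpolate linearly between $f_{t-}$ and $f_t$ on each interval $[\mathsf s(t-),\mathsf s(t)]$. These densities are positive. The curve $\tilde f_s\,dz\otimes\frac12 1_{[-1,1]}dr$ is weakly continuous, and it solves the forward equation of
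\[
\dot{\mathsf t}\,\mathcal G_{\mathsf t}+(1-\dot{\mathsf t})\,\tilde f_s^{-1}\,\Gamma_{\mathsf t}:D_z^2 .
\]
The coefficients are integrable along this curve. Superposition thus gives a solution $\mathbb Q_j$ of the martingale problem on $[\mathsf s(t_j),\mathsf s(t_{j+1})]$ with these marginals.

\textbf{Step 3: concatenation.} Draw all $\varsigma_j,U_j$ and a point of density $f_0$ independently. At time $\mathsf s(t_j)$, keep the current $z$-coordinate and reset $r$ to $\varsigma_jU_j$. Then continue according to the conditional law of $\mathbb Q_j$ given its starting point. By induction the starting point has law $\nu_{t_j}$, so the $j$-th piece has law $\mathbb Q_j$. Given its starting point, this piece is independent of the earlier pieces and of $(\varsigma,U)$. Hence the martingale property holds with $(\varsigma,U)$ in the initial $\sigma$-field.

Apply the representation theorem to the martingale part of the $z$-coordinate, on the space $\mathbb E\cup\{*\}$. Use the intensity $\dot{\mathsf t}(1+rV)\pi_{\mathsf t}$ on $\mathbb E$, and give the extra point the mass $1-\dot{\mathsf t}$ and the coefficient $(2\Gamma_{\mathsf t}/\tilde f_s)^{1/2}$. Matrices are padded with zeros where needed. Returning to the clock $t$ gives \eqref{hZ}, where $\hN$ is the integral over the extra point.

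The pair $(\hZ_t,r_t)$ has law $\nu_t$, and $r$ has mean zero under this product measure. This proves i). Inside $I_j$, the process $r$ is absolutely continuous with $\hE|\dot r_t|\le\|R^V_t\|_{L^1}$. This proves \eqref{phase}.
\end{proof}

Identity \eqref{occ} holds only after averaging over the signs. For a fixed sequence of signs the marginal laws may drift far away from $f_t$. The next result repairs this by conditioning on a slightly different sequence. For $\tau\in\{-1,1\}^K$ we write $\tau(t)=\tau_j$ on $I_j$.

\begin{proposition}[Chattering lemma]\label{chat}
Let $\psi_l$ be bounded Borel functions on $\R^m$, and suppose that
\[
\sum_l\big(\|\Phi_l\|^{1/2}+\|\psi_l\|_\infty^{1/2}\big)<\infty .
\]
As $\delta\to0$, one can choose $\rho=o(\sqrt\delta)$ in Lemma \ref{model} and add a uniform variable $\tau\in\{-1,1\}^K$ to the initial $\sigma$-field, preserving \eqref{hZ} and \eqref{occ}, so that the following holds. Put $E^\tau=\hE[\,\cdot\mid\tau]$ and
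\[
w[\Phi_l](t)=\int_0^t\Big(E^\tau\!\int\Phi_l\,d\hmu_s-E\,\ov{\Phi_l}(s)\Big)ds .
\]

i) For all $l$, $j$ and $\tau$,
\[
|w[\Phi_l](t_j)|\le2\delta,\qquad|E^\tau\psi_l(\hZ_T)-\hE\psi_l(\hZ_T)|\le2\delta .
\]

ii) For each $l$, we have $\hE\int_0^T|\dot w[\Phi_l]|^2dt\le\|\Phi_l\|^2$ and
\[
\hE\int_0^T\Big|\dot w[\Phi_l](t)-\frac{\tau(t)}2\sum_{i=1}^2\theta_i(t)\,E\,\ov{v_i\Phi_l}(t)\Big|\,dt\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
We have $|R^V|\le|R^{v_1}|+|R^{v_2}|$. By Lemma \ref{flat}, the right side of \eqref{phase} tends to $0$ when $\rho=c\sqrt\delta$, for every fixed $c>0$. Letting $c$ decrease slowly, we choose $\rho=o(\sqrt\delta)$ with the same property.

\textbf{Step 1: the dependence on $\varsigma$.} Put $v_0=1$ and $F^i_l(t,z)=\int v_i\Phi_l\,\pi_t(z,de)$. Then
\[
\int\Phi_l\,d\hmu_t=F^0_l(t,\hZ_t)+r_t\sum_{i=1}^2\theta_i(t)F^i_l(t,\hZ_t).
\]
Fix an integer $L$ and let $l\le L$. Approximate $E[\ov{v_i\Phi_l}(t)\mid Z_t]$ within $L^{-4}$ in $L^1(dt\otimes\mathbb P)$ by $\tilde F^i_l(t,Z_t)$, with $\tilde F^i_l$ bounded and Lipschitz. Note that $F^i_l(t,z)=E[\ov{v_i\Phi_l}(t)\mid Z_t+\rho G=z]$. For small $\delta$, Jensen's inequality therefore gives
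\[
\hE\int_0^T|F^i_l-\tilde F^i_l|(t,\hZ_t)\,dt\le2L^{-4}.
\]

Take a dyadic grid of mesh $\epsilon\ge\delta$, and let $[t]$ be its last point not exceeding $t$. By \eqref{hZ} and \eqref{occ}, $\hE\int_0^T|\hZ_t-\hZ_{[t]}|^2dt\le C\epsilon$, uniformly in $\delta$. Fix $\epsilon$, depending on $L$ but not on $\delta$, so that replacing $\tilde F^i_l(t,\hZ_t)$ by $\tilde F^i_l([t],\hZ_{[t]})$ costs at most $L^{-4}$ in $L^1$. Let $\gamma^i_l(t)$ be $\hE[\tilde F^i_l([t],\hZ_{[t]})\mid\varsigma]$, rounded to the lattice $L^{-4}\mathbb Z$. The family of step functions $(\gamma^i_l)_{i\le2,\,l\le L}$ takes at most $C_L$ values, with $C_L$ independent of $\delta$, and
\begin{equation}\label{gam}
\hE\int_0^T\big|\gamma^i_l(t)-\hE[F^i_l(t,\hZ_t)\mid\varsigma]\big|\,dt\le CL^{-4}.
\end{equation}
For $t\in I_j$ we have $[t]\le t_j$, so $U_j$ is independent of $(\varsigma,\hZ_{[t]})$. Together with \eqref{phase}, this yields for small $\delta$
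\begin{equation}\label{dec}
\hE\Big[\int\Phi_l\,d\hmu_t\,\Big|\,\varsigma\Big]=\gamma^0_l(t)+\frac{\varsigma(t)}2\sum_{i=1}^2\theta_i(t)\gamma^i_l(t)+D_l(t),\qquad d_l:=\hE\int_0^T|D_l|\,dt\le CL^{-4}.
\end{equation}
For $l>L$ we put $\gamma^i_l=0$ and define $D_l$ by the same identity. Then $d_l\le C\|\Phi_l\|$. The constants $C$ in these bounds depend only on $T$.

\textbf{Step 2: a statistic with small entropy.} For each $l$, put $\mathsf x_j=\delta^{-1}\int_0^{t_j}D_l\,dt$ and $n_0=0$. Let $n_j-n_{j-1}$ be the number $\mathsf x_j-n_{j-1}$, rounded towards zero to an integer. Then $|\mathsf x_j-n_j|<1$ and
\[
|n_j-n_{j-1}|+|\mathsf x_j-n_j|\le|\mathsf x_j-\mathsf x_{j-1}|+|\mathsf x_{j-1}-n_{j-1}|.
\]
Hence $Y_l=(n_j-n_{j-1})_{1\le j\le K}\in\mathbb Z^K$ satisfies $\hE|Y_l|_1\le d_l/\delta$. Compare its law with the probability measure proportional to $e^{-\alpha|\cdot|_1}$. This bounds its Shannon entropy by
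\[
\operatorname{Ent}(Y_l)\le\frac{\alpha d_l}\delta+K\log\Big(1+\frac2{e^\alpha-1}\Big)\le K\Big(\frac{\alpha d_l}T+\frac2\alpha\Big),\qquad\alpha>0.
\]
Optimizing in $\alpha$ gives $\operatorname{Ent}(Y_l)\le CK\sqrt{d_l}$.

Let $Y'_l$ be $\delta^{-1}\hE[\psi_l(\hZ_T)\mid\varsigma]$, rounded towards zero. Its entropy is at most
\[
\log(1+2\|\psi_l\|_\infty/\delta)\le(2\|\psi_l\|_\infty/\delta)^{1/2}.
\]
Let $Y$ be the function of $\varsigma$ which collects all $\gamma^i_l$, $Y_l$ and $Y'_l$. By subadditivity,
\[
\operatorname{Ent}(Y)\le\log C_L+CK\Big(\frac1L+\sum_{l>L}\|\Phi_l\|^{1/2}\Big)+C\sqrt K .
\]
We now let $L$ tend to infinity so slowly, as $\delta\to0$, that Step 1 remains valid and $\operatorname{Ent}(Y)=o(K)$.

\textbf{Step 3: the choice of $\tau$.} The law of $\varsigma$ given $Y=\mathsf y$ has relative entropy $-\log\widehat{\mathbb P}(Y=\mathsf y)$ with respect to the uniform measure. For each $\mathsf y$, couple this law with a uniform variable $\tau$ by the transportation inequality. Then $\tau$ is independent of $Y$, and by Jensen's inequality
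\begin{equation}\label{ham}
\hE\int_0^T1_{\{\varsigma(t)\ne\tau(t)\}}\,dt\le\delta\sqrt{K\operatorname{Ent}(Y)}\longrightarrow0 .
\end{equation}
We take $\tau$ conditionally independent of everything else given $\varsigma$. This preserves all martingales, and $E^\tau=E^\tau\hE[\,\cdot\mid\varsigma]$ on the variables of Lemma \ref{model}.

The middle term in \eqref{dec} has integral zero on each $I_j$. Therefore $\hE[\int_0^{t_j}\!\int\Phi_l\,d\hmu_t\,dt\mid\varsigma]$ is within $\delta$ of a function of $Y$. So is $\hE[\psi_l(\hZ_T)\mid\varsigma]$. Since $Y$ and $\tau$ are independent, the conditional means of these variables given $\tau$ are within $2\delta$ of their means. With \eqref{occ}, this proves i).

The first bound in ii) follows from \eqref{occ} and Jensen's inequality. For the convergence, we may replace $\varsigma(t)$ by $\tau(t)$ in \eqref{dec}. Indeed the error tends to $0$ in $L^1$ by \eqref{gam}, \eqref{ham} and the bound $\hE\int_0^T|F^i_l(t,\hZ_t)|^2dt\le\|\Phi_l\|^2$. Now apply $E^\tau$. We have $E^\tau\gamma^i_l=\hE\gamma^i_l$, and by \eqref{gam} this tends to $E\,\ov{v_i\Phi_l}$ in $L^1(0,T)$.
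\end{proof}

\section{The strengthened relaxed maximum principle}

\subsection{Adjoint processes and the main result}

Fix a relaxed control with state $X$. Define the Hamiltonian $H$ and the velocity $\Lambda$ of the moments by
\[
H(t,x,y,a,p,q)=p\cdot b+q:\sigma-h,\qquad\Lambda_l(t,x,y,a)=b\cdot\nabla\phi_l(x)+\tfrac12\sigma\sigma^\top:D^2\phi_l(x).
\]
When $\phi(x)=x$, we have $\Lambda=b$. We write $f(t,a)$ for the value of a function $f$ at $(t,X_t,y_t,a,p_t,q_t(a))$. Derivatives are taken before this substitution. Put
\[
\lambda_t=E\,\ov{H_y}(t),\qquad\lambda^g=E\,g_y(X_T,y_T),\qquad\Psi(x)=g(x,y_T)+\lambda^g\cdot\phi(x).
\]
The first order adjoint equation is
\begin{equation}\label{adj1}
dp_t=-\big[\ov{H_x}(t)+\phi_x(X_t)^\top\lambda_t\big]dt+\int_\A q_t(a)\,M(da,dt)+dN^p_t,\qquad p_T=-\Psi_x(X_T).
\end{equation}
With $\sigma^i$ denoting the columns of $\sigma$, the second order adjoint equation is
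\begin{equation}\label{adj2}
\begin{split}
dP_t=&-\int_\A\Big[b_x^\top P_t+P_tb_x+\sum_{i=1}^d\big(\sigma_x^{i\top}P_t\sigma^i_x+\sigma_x^{i\top}Q^i_t+Q^i_t\sigma^i_x\big)+H_{xx}+\lambda_t\cdot\phi_{xx}\Big]\mu_t(da)\,dt\\
&+\sum_{i=1}^d\int_\A Q^i_t(a)\,M^i(da,dt)+dN^P_t,\qquad P_T=-\Psi_{xx}(X_T).
\end{split}
\end{equation}
The martingales $N^p$ and $N^P$ start from $0$ and are orthogonal to $M$. Both equations have Lipschitz drivers. The usual contraction argument (\cite{BLP}, and \cite{EPQ}, Theorem 5.1), with the Kunita--Watanabe decomposition relative to $M$, gives unique solutions. They satisfy $q,Q\in\mathbb L^2$ and $\sup_t(|p_t|+|P_t|+|N^p_t|+|N^P_t|)\in L^2$.

The generalized Hamiltonian for replacing $a$ by $a'$ is
\[
\mathcal H_t(a,a')=H(t,X_t,y_t,a',p_t,q_t(a))+\tfrac12\,\Delta\sigma:P_t\Delta\sigma,\qquad\Delta\sigma=\sigma(t,a')-\sigma(t,a).
\]
On $\Y\times\Y$ consider the symplectic form $(\xi,\eta)\wedge(\xi',\eta')=\xi\cdot\eta'-\xi'\cdot\eta$. A subspace is \emph{isotropic} if this form vanishes on it. Finally put
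\[
\Theta(t,a)=\big(\Lambda(t,a),H_y(t,a)\big)\in\Y\times\Y .
\]

\begin{theorem}[Relaxed maximum principle with Goh condition]\label{main}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$, and let $\mu$ be an optimal relaxed control. Then for almost every $t$ the following hold.

i) For $\mathbb P(d\omega)\mu_t(da)$-almost every $(\omega,a)$,
\[
\mathcal H_t(a,a)=\max_{a'\in\A}\mathcal H_t(a,a').
\]

ii) There is a deterministic closed isotropic subspace $\mathcal S_t\subset\Y\times\Y$ such that, for $\mathbb P(d\omega)\mu_t(da)$-almost every $(\omega,a)$,
\begin{equation}\label{goh}
\Theta(t,a)-E\big[\,\ov\Theta(t)\mid X_t,p_t\,\big]\in\mathcal S_t .
\end{equation}
In particular, almost surely, $\Theta(t,a)-\Theta(t,a')\in\mathcal S_t$ for $\mu_t\otimes\mu_t$-almost every $(a,a')$.
\end{theorem}

The proof is in Section 4.2. Part ii) is a reciprocity law. Let two independent copies of the system each switch between two of the actions that they use, and denote the resulting changes by $\Delta$ and $\widetilde\Delta$. Then
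\[
\Delta\Lambda\cdot\widetilde\Delta H_y=\widetilde\Delta\Lambda\cdot\Delta H_y .
\]
Condition \eqref{goh} also applies to optimal controls which are strict. It holds trivially for a strict control which is a function of $(t,X_t,p_t)$.

\begin{corollary}\label{scalar}
In Theorem \ref{main}, let $n=k=1$ and $\phi(x)=x$. For a.e.\ $t$ there is a deterministic pair $(\alpha_t,\beta_t)\ne(0,0)$ such that, almost surely, $\alpha_tb(t,\cdot)+\beta_tH_y(t,\cdot)$ is constant $\mu_t$-a.e.
\end{corollary}

\begin{proof}
An isotropic subspace of $\R^2$ is contained in a line.
\end{proof}

\begin{corollary}\label{strict}
In Theorem \ref{main}, let $\A$ be finite and let $b,\sigma$ be independent of $y$. Suppose that for all $(t,y)$ and all $a\ne a'$,
\[
\Delta\Lambda(x)\cdot\Delta h_y(x')\ne\Delta\Lambda(x')\cdot\Delta h_y(x)\quad\text{for Lebesgue-a.e. }(x,x'),
\]
where $\Delta f(x)=f(t,x,y,a)-f(t,x,y,a')$. Then, for a.e.\ $(t,\omega)$, either $\mu_t$ is a Dirac mass or $\det\ov{\sigma\sigma^\top}(t)=0$.
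\end{corollary}

\begin{proof}
Krylov's estimate \cite{Kr} for It\^o processes with bounded coefficients states that
\[
E\int_0^T\big(\det\ov{\sigma\sigma^\top}\big)^{1/(n+1)}|\psi(t,X_t)|\,dt\le C\|\psi\|_{L^{n+1}} .
\]
Consider the event on which the determinant is positive and $\mu_t$ charges both $a$ and $a'$. For a.e.\ $t$, the law $\nu$ of $X_t$ restricted to this event is absolutely continuous. Here $H_y=-h_y$, so by Theorem \ref{main} the measure $\nu\otimes\nu$ is carried by a Lebesgue null set. Hence $\nu=0$.
\end{proof}

\noindent\textbf{Example.} Part ii) does not follow from part i). Take $n=d=1$, $\phi(x)=x$, $x_0=0$, $\A=\{-1,1\}$ and
\[
b=a,\qquad\sigma=(1+a)/\sqrt2,\qquad h=a\sin x\,\sin y,\qquad g=0.
\]
Let $\mu_t$ be uniform on $\A$. Then $X$ is a Brownian motion and $y_t=0$. All adjoint processes vanish, so $\mathcal H\equiv0$ and i) holds. This control is even a global minimizer of the problem in which $y_t$ is frozen and $-\lambda_tx$ is added to the running cost, since that cost is zero. However, the vector in \eqref{goh} is $a(1,-\sin X_t)$, which does not stay in a deterministic line. So $\mu$ is not optimal.

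\begin{remark}
The subspace $\mathcal S_t$ can be the graph of any symmetric matrix. Take $\phi(x)=x$, a smooth compactly supported $g=g(y)$, and $h=-g_y\cdot b$. Every control then has cost $g(x_0)$ and is optimal. One finds $p_t=-g_y(y_t)$, $q=0$ and $H_y=g_{yy}(y_t)\Lambda$.
\end{remark}

\begin{remark}\label{correction}
In \eqref{adj1}, \eqref{adj2} and $\mathcal H$, products are formed before any averaging with respect to $\mu_t$. The statement in \cite{BMM} uses products of averages, such as $(\ov{\sigma_x})^2$. The difference matters. Take $\A=\{-1,0,1\}$, $x_0=0$, $b=0$ and
\[
\sigma(x,\pm1)=\pm\sin x,\qquad\sigma(x,0)=1,\qquad g=-\cos x,\qquad h=-\tfrac12\sigma^2\cos x.
\]
By It\^o's formula every control is optimal. Let $\mu_t$ be uniform on $\{-1,1\}$. Then $X=p=q=0$ and $\mathcal H_t(\pm1,0)-\mathcal H_t(\pm1,\pm1)=\frac12(1+P_t)$. Equation \eqref{adj2} gives $P_t=-1$, in agreement with i). With $(\ov{\sigma_x})^2=0$ in place of $\ov{\sigma_x^2}=1$, it would give $P_t=T-t-1$, and the maximum condition would fail.
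\end{remark}

\subsection{Proof of the main result}

Part ii) follows from the next expansion, which does not use optimality. We apply Section 3 to $Z=(X,p)$. This process has the form \eqref{Z} with
\[
\beta=\big(b,\,-H_x-\phi_x^\top\lambda\big),\qquad\Sigma=\binom{\sigma}{q},\qquad N=(0,N^p).
\]

\begin{lemma}\label{expansion}
Let $\mu$ be any relaxed control, and let $v_1,v_2$ satisfy \eqref{v} for $Z=(X,p)$. For each $\delta=T/K$ there are finitely many relaxed controls whose average cost, as $\delta\to0$, equals
\[
J(\mu)-\frac\delta{16\pi}\int_0^TE\,\ov{v_1\Theta}(t)\wedge E\,\ov{v_2\Theta}(t)\,dt+o(\delta).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the controls.} Apply Proposition \ref{chat} with the functions $c_l^{-1/2}\Lambda_l$ and $c_l^{1/2}H_{y_l}$ as the $\Phi$'s, and with $\psi_l(x,p)=c_l^{1/2}g_{y_l}(x,y_T)$. Their norms are at most $C\sqrt{c_l}$, so $\mathbf{(H_3)}$ gives the required summability. Put $w_l=w[c_l^{-1/2}\Lambda_l]$ and $\tilde w_l=w[c_l^{1/2}H_{y_l}]$. Since $|\Lambda_l|\le Cc_l$, the proposition gives, uniformly in $l$,
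\begin{equation}\label{wb}
|\dot w_l|\le C\sqrt{c_l},\qquad|w_l|\le C\delta,\qquad\hE\int_0^T|\dot{\tilde w}_l|^2dt\le Cc_l,\qquad\hE\sup_t|\tilde w_l|^2\le C\delta .
\end{equation}

Condition on a value of $\tau$. Since $\tau$ is measurable at time $0$, the images of $\hmu$ and $\hM$ under the projection $\mathbb E\to\A$ form a relaxed control. Let $X'$ be its state, started from $x_0$. Let $J^\tau$ be its cost, and put $y'_t=E^\tau\phi(X'_t)$. We compute $\hE J^\tau$.

\textbf{Step 2: estimates.} Write $\hZ=(\hX,\hp)$. A label $e$ contains values $(x,p,q,a)$ of the original state, adjoint pair and action. In this proof, unprimed coefficients are evaluated at $(t,x,y_t,a,p,q)$, and primed ones at $(t,X'_t,y'_t,a,p,q)$. We put
\[
\langle F\rangle=\hE\int_0^T\!\!\int F\,d\hmu_t\,dt,\qquad\xi=X'-\hX,\qquad\zeta=X'-x,\qquad\eta=y'-y .
\]
Identity \eqref{occ} has the following consequence. For a.e.\ $t$, under $\hE\int\cdot\;d\hmu_t$, the label has its original law, and $(\hX_t-x,\hp_t-p)$ is distributed as $\rho G$ and is independent of the label.

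By It\^o's formula, $\dot y=E\ov\Lambda$ and $\dot y'=E^\tau\int\Lambda'\,d\hmu$. The function $\Lambda_l$ is $Cc_l$-Lipschitz in $(x,y)$. Therefore
\begin{equation}\label{eta}
\eta_l=\sqrt{c_l}\,w_l+\chi_l,\qquad\chi_l(0)=0,\qquad|\dot\chi_l(t)|\le Cc_l\Big(E^\tau\!\int|\zeta|\,d\hmu_t+|\eta_t|\Big).
\end{equation}
The first $n$ coordinates of $\hN$ vanish, so
\[
d\xi_t=\int(b'-b)\,d\hmu_t\,dt+\int(\sigma'-\sigma)\,\hM(de,dt),\qquad\xi_0=x_0-\hX_0 .
\]
The Burkholder--Davis--Gundy inequality and Gronwall's lemma, with \eqref{wb} and \eqref{eta}, yield
\begin{equation}\label{small}
\hE\sup_t\big(|\xi_t|^4+|\eta_t|^4\big)+\langle|\zeta|^4\rangle\le C(\rho^4+\delta^4)=o(\delta^2).
\end{equation}
Below, $\simeq$ denotes equality up to $o(\delta)$.

\textbf{Step 3: the terminal cost.} By Taylor's formula and \eqref{small},
\[
\hE\,g(X'_T,y'_T)\simeq\hE\big[g(X'_T,y_T)+\eta_T\cdot E^\tau g_y(\hX_T,y_T)\big].
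\]
By Proposition \ref{chat} i), replacing $E^\tau$ by $\hE$ costs at most $2\delta\sum_lc_l^{-1/2}\hE|\eta_l(T)|$. This is $o(\delta)$ by \eqref{eta}, \eqref{small} and the bound $|w_l(T)|\le C\min(\delta,\sqrt{c_l})$. Also $|\hE g_y(\hX_T,y_T)-\lambda^g|\le C\rho$. Hence
\[
\hE\,g(X'_T,y'_T)\simeq\hE\,\Psi(X'_T)-\lambda^g\cdot y_T .
\]
Since $\hZ_T$ has the law of $Z_T+\rho G$ and $p_T=-\Psi_x(X_T)$, we have
\[
\hE\Psi(\hX_T)=E\Psi(X_T)+O(\rho^2),\qquad\hE|\hp_T+\Psi_x(\hX_T)|^2\le C\rho^2 .
\]
Expanding $\Psi$ at $\hX_T$, we obtain
\begin{equation}\label{term}
\hE\,g(X'_T,y'_T)-E\,g(X_T,y_T)\simeq-\hE[\hp_T\cdot\xi_T].
\end{equation}

\textbf{Step 4: duality.} The law of $\hZ_0$ gives $\hE[\hp_0\cdot\xi_0]=0$. Since $\hN$ is orthogonal to $\hM$, It\^o's formula gives
\[
\hE[\hp_T\cdot\xi_T]=\big\langle\hp\cdot(b'-b)+q:(\sigma'-\sigma)-(H_x+\phi_x^\top\lambda)\cdot\xi\big\rangle .
\]
Replacing $\hp$ by $p$ on the right costs $o(\delta)$. Replacing $\xi$ by $\zeta$ costs nothing, because $\hX-x$ is centred and independent of the label. Moreover
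\[
|H'-H-H_x\cdot\zeta-H_y\cdot\eta|\le C(1+|p|+|q|)(|\zeta|^2+|\eta|^2),
\]
and $\langle|p|^2+|q|^2+|\lambda|^2\rangle$ is finite and independent of $\delta$. By \eqref{small},
\begin{align*}
\hE[\hp_T\cdot\xi_T]-\langle h'-h\rangle&\simeq\big\langle H_y\cdot\eta-\lambda\cdot(\phi(X')-\phi(x))\big\rangle\\
&=\hE\int_0^T\eta_t\cdot\Big(E^\tau\!\int H_y\,d\hmu_t-\lambda_t\Big)dt .
\end{align*}
The equality holds because $\eta$ is a function of $\tau$ and $\langle\lambda\cdot\phi(x)\rangle=\int_0^T\lambda_t\cdot y_t\,dt$. Now $\langle h\rangle$ is the running cost of $\mu$. Using \eqref{term}, we get
\[
\hE J^\tau-J(\mu)\simeq-\sum_lc_l^{-1/2}\,\hE\int_0^T\eta_l\,d\tilde w_l .
\]
Integration by parts gives $|\int\chi_l\,d\tilde w_l|\le2\sup|\tilde w_l|\int|\dot\chi_l|\,dt$. By \eqref{wb}, \eqref{eta} and \eqref{small}, the expectation of this bound is $c_l\,o(\delta)$, uniformly in $l$. Thus
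\begin{equation}\label{area}
\hE J^\tau-J(\mu)\simeq-\sum_l\hE\int_0^Tw_l\,d\tilde w_l .
\end{equation}

\textbf{Step 5: the limit.} By \eqref{wb}, the $l$-th term in \eqref{area} is at most $C\delta\sqrt{c_l}$ in absolute value. It is therefore enough to treat a fixed $l$. Put
\[
\mathsf a_i=c_l^{-1/2}E\,\ov{v_i\Lambda_l},\qquad\mathsf b_i=c_l^{1/2}E\,\ov{v_iH_{y_l}} .
\]
Since $|w_l|\le C\delta$, Proposition \ref{chat} ii) lets us replace $\dot{\tilde w}_l$ by $\frac12\tau(\theta_1\mathsf b_1+\theta_2\mathsf b_2)$. At the cost of an arbitrarily small multiple of $\delta$, we may also replace $\mathsf b_i$ by fixed dyadic step functions. The resulting function is bounded and has integral zero on each $I_j$.

On $I_j$ we can then replace $w_l(t)$ by $\int_{t_j}^t\dot w_l\,ds$. Next we replace $\dot w_l$ by $\frac12\tau(\theta_1\mathsf a_1+\theta_2\mathsf a_2)$, and $\mathsf a_i$ by dyadic step functions, in the same way. For constant coefficients,
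\[
\frac{\tau_j^2}4\int_{I_j}\Big(\int_{t_j}^t(\theta_1\mathsf a_1+\theta_2\mathsf a_2)\,ds\Big)(\theta_1\mathsf b_1+\theta_2\mathsf b_2)\,dt=\frac{\delta^2}{16\pi}(\mathsf a_1\mathsf b_2-\mathsf a_2\mathsf b_1).
\]
Hence $\delta^{-1}\hE\int_0^Tw_l\,d\tilde w_l$ tends to $\frac1{16\pi}\int_0^T(\mathsf a_1\mathsf b_2-\mathsf a_2\mathsf b_1)\,dt$. Summing over $l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Part ii).} By optimality, the integral in Lemma \ref{expansion} is nonpositive. Exchanging $v_1$ and $v_2$ shows that it is zero. We may multiply $v_1$ by the indicator of any Borel set of times. Therefore
\begin{equation}\label{sym}
E\,\ov{v_1\Theta}(t)\wedge E\,\ov{v_2\Theta}(t)=0\quad\text{for a.e. }t.
\end{equation}
Let $\Xi(t,a)$ be the vector in \eqref{goh}, and let $\nu_t$ be its law under $\mathbb P(d\omega)\mu_t(da)$. Take $O_1,O_2$ in a countable algebra generating the Borel sets of $\Y\times\Y$, and put
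\[
v_i=\tfrac12\big(1_{O_i}(\Xi)-E[\,\ov{1_{O_i}(\Xi)}\mid Z_t\,]\big).
\]
These functions satisfy \eqref{v}, and $E\,\ov{v_i\Theta}(t)=\frac12\int_{O_i}z\,\nu_t(dz)$. By \eqref{sym}, for a.e.\ $t$ the finite signed measure $(z\wedge z')\,\nu_t(dz)\nu_t(dz')$ vanishes on all rectangles $O_1\times O_2$, so it is zero. By continuity, $z\wedge z'=0$ for all $z,z'$ in the support of $\nu_t$. We take for $\mathcal S_t$ the closed linear span of this support.

\textbf{Part i).} We use Peng's spike variation \cite{Peng}. As in \cite{HS}, we perturb the control only on an independent event of small probability.

Fix $a'\in\A$ and put $D(t,a)=\mathcal H_t(a,a')-\mathcal H_t(a,a)$. Let $t_0<T$ be a Lebesgue point of $t\mapsto E\,\ov{D^+}(t)$. Add to $\mathcal F_0$ an independent event $F$ of probability $\epsilon$, and let $\iota(t,a)$ be the indicator of
\[
F\cap\{t_0<t\le t_0+\epsilon,\ D(t,a)>0\}.
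\]
In the coefficients of \eqref{state} and of the cost, replace $a$ by $a'$ wherever $\iota=1$. The images of $\mu$ and $M$ under this substitution form a relaxed control. Let $X'$, $y'$, $h'$ and $J'$ be its state, moments, running cost and total cost. Put $\xi=X'-X$ and $\eta=y'-y$.

For $s\ge2$, the standard estimates bound the $L^s$ norm of $\sup_{u\le t}|\xi_u|$ by $C(\int_0^t|\eta|^2du)^{1/2}$ conditionally on $F^c$. Conditionally on $F$, the same bound holds with an additional term $C\sqrt\epsilon$. Since $|\eta_t|\le CE|\xi_t|$, Gronwall's lemma gives $\sup|\eta|\le C\epsilon^{3/2}$. The two conditional norms are thus $O(\epsilon^{3/2})$ and $O(\sqrt\epsilon)$.

For any $Y\in\mathbb L^2$ defined on the original space, the Cauchy--Schwarz inequality now gives
\[
E\int_0^T\!\!\int_\A|Y|\big(\iota|\xi|+\iota|\eta|+|\xi||\eta|+|\eta|^2+|\xi|^3+\varpi_\epsilon|\xi|^2\big)\,\mu_t(da)\,dt=o(\epsilon^2),
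\]
whenever $\varpi_\epsilon\ge0$ is bounded and tends to $0$ in measure conditionally on $F$. This bound covers the running remainders below, with $\varpi_\epsilon$ coming from the continuity of the second derivatives. The terminal remainders are estimated in the same way.

Put $\mathcal K_t=\ov{H_{xx}}(t)+\lambda_t\cdot\phi_{xx}(X_t)$ and $\Delta H=H(t,X_t,y_t,a',p_t,q_t(a))-H(t,a)$. Up to $o(\epsilon^2)$, Taylor's formula and It\^o's formula give
\begin{align*}
E[g(X'_T,y'_T)-g(X_T,y_T)]&=-E\big[p_T\cdot\xi_T+\tfrac12\xi_T^\top P_T\xi_T\big],\\
E[p_T\cdot\xi_T]-E\int_0^T\ov{(h'-h)}\,dt&=E\int_0^T\big(\ov{\iota\,\Delta H}+\tfrac12\xi^\top\mathcal K\xi\big)\,dt,\\
E[\xi_T^\top P_T\xi_T]&=E\int_0^T\big(\ov{\iota\,\Delta\sigma:P\Delta\sigma}-\xi^\top\mathcal K\xi\big)\,dt .
\end{align*}
The second line uses \eqref{adj1} and $E\,\ov{H_y}\cdot\eta=\lambda\cdot E[\phi(X')-\phi(X)]$. The third uses \eqref{adj2}. Combining the three lines, we get
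\[
0\le J'-J(\mu)=-\epsilon\int_{t_0}^{t_0+\epsilon}E\,\ov{D^+}(t)\,dt+o(\epsilon^2).
\]
Hence $E\,\ov{D^+}(t_0)=0$. It remains to let $a'$ run through a countable dense subset of $\A$ and to use the continuity of $\mathcal H_t(a,\cdot)$.
\end{proof}

\end{document}
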